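# THE CHOICE OF A WEIGHTED METRIC FOR IDENTIFICATION IN THE LIMIT FROM TEXT PRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A learner who sees only positive examples must choose among languages that all contain the sample. One way to choose is to give each string a positive weight and to prefer the language of least total weight. For examples drawn with probabilities proportional to the weights, this is the maximum likelihood rule, known in concept learning as the size principle [9].

Identification in the limit was defined in [1], and Wharton [2] related it to the convergence of sequences of languages. In [3], Le Thanh Hai and Nguyen Quang Minh introduced convergence "from underside", in which no term of the sequence is heavier than its limit. They proved that an acceptable class is identifiable from text if it has no such sequence of distinct languages for an "effective" metric. They also showed that this hypothesis is the same for all effective metrics.

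The hypothesis is not the same for all weighted metrics. Consider the language $\{a^2,a^4,\dots\}$ together with the languages obtained from it by replacing one string $a^{2t}$ by $a^{2t+1}$. Every effective metric fails on this class, but weights that make $a^{2t+1}$ heavier than $a^{2t}$ succeed. If we add $\{a^3,a^5,\dots\}$ with the opposite replacements, no weights succeed.

This paper asks **for which classes the weights can be chosen so as to exclude convergence from underside.** A text also reveals the finite subsets of its language, so we allow weights on sets of at most $k$ strings, where $1\le k\le\omega$. The case $k=1$ is that of [3].

The answer is a dichotomy governed by the limit languages of the class, that is, its non-isolated members. One condition is always necessary: every member must have a tell-tale relative to the *closure* of the class. We define certain finite families of languages, called $k$-blocked, and prove the following for every set $\Phi$ of languages.

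(A) If $\Phi$ includes no $k$-blocked family, the closure condition is also sufficient for every countable class whose limit languages lie in $\Phi$. For $k=\omega$ this is always the case.

(B) If $\Phi$ includes a $k$-blocked family, the condition is not sufficient. If that family consists of recursive languages, the existence of suitable weights is $\Sigma^1_1$-complete among acceptable classes whose limit languages lie in $\Phi$. No arithmetical condition can then characterize it.

For $k=1$, case (A) holds exactly when any two members of $\Phi$ are comparable under inclusion up to finitely many strings. For finite $k$ and automatic classes with at most $r$ limit languages, the problem is decidable if $r\le k$ and $\Sigma^1_1$-complete if $r>k$.

The closest earlier results concern arbitrary learners or arbitrary preferences. Angluin [4] characterized identifiability by tell-tales, and their topological meaning is studied in [5]. Identifiability is decidable for automatic classes [6] and $\Sigma^0_4$-complete for uniformly enumerable families [7]. Learners guided by an arbitrary order of preference are studied in [8]. These results do not say when a successful preference can be obtained from weights. On that question we know only the sufficient conditions of [2] and [3].

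Section 2 fixes the model.

In section 3 we define the weights and show that Wharton's condition describes exactly the classes for which all weights succeed.

In section 4 we introduce the closure condition and the blocked families.

In section 5 we prove (A) and (B) and derive their consequences.

## 2. A MODEL FOR IDENTIFICATION FROM TEXT

A *language* is a subset of $T^+$, where $T$ is a finite alphabet, and a *class* is a countable set of languages. We write $l(x)$ for the length of $x$, $\oplus$ for symmetric difference, $[n]$ for $\{1,\dots,n\}$, and $u(A)$ for $\sum_{p\in A}u(p)$.

**Definition 2.1:** A class $\{L_1,L_2,\dots\}$ is *acceptable* if it is given by a procedure deciding the relation $x\in L_e$. A class $\{L_e\mid e\in I\}$ is *automatic* if $I$ is a regular set and the relation $x\in L_e$ is automatic, that is, recognized by a finite automaton reading its arguments synchronously. Such a class is given by the two automata.

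**Definition 2.2:** A *text* for $L$ is a sequence listing exactly the strings of $L$. The *sample* $S_t$ is the set of its first $t$ terms. An algorithm *identifies* a class if, on every text for every member $L$, its outputs stabilize on an index of $L$.

**Definition 2.3:** A sequence $H_n$ *converges* to $L$ if, for each finite set $Q$ of strings, almost all $H_n$ agree with $L$ on $Q$. It converges *from inside* if moreover $H_n\subseteq L$ for all $n$.

By [3, Lemma 4.1] this is convergence in any weighted metric. Every sequence of languages has a convergent subsequence. If $H_n\to L$ and all $H_n\ne L$, then some subsequence consists of distinct languages.

**Definition 2.4:** The *closure* $\overline\Lambda$ of a class $\Lambda$ is the set of limits of sequences from $\Lambda$. A *limit language* of $\Lambda$ is a member of $\Lambda$ which is the limit of a sequence of distinct members.

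**Definition 2.5:** A finite set $D\subseteq L$ is a *tell-tale* for $L$ relative to a set of languages if no $H$ in that set satisfies $D\subseteq H\subsetneq L$.

We use three published facts.

**Fact 2.1** [10]**:** A relation first-order definable from automatic relations is automatic, and its automaton can be computed. First-order sentences about automatic relations are decidable.

**Fact 2.2** [4], [6]**:** An automatic class of non-empty languages is identifiable if and only if each member has a tell-tale relative to the class.

**Fact 2.3** (Kleene, see [11])**:** There is a uniformly recursive sequence of trees $\Theta_n$ of finite sequences of natural numbers such that $\{n\mid\Theta_n\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete, and hence not $\Pi^1_1$. For every arithmetical relation $R$, the set of $n$ such that $R(n,f)$ holds for some hyperarithmetical $f$ is $\Pi^1_1$.

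## 3. WEIGHTS ON STRINGS AND ON SETS OF STRINGS

**Definition 3.1:** For $1\le k\le\omega$, let $\mathcal F_k$ consist of the non-empty finite sets of at most $k$ strings. A *$k$-weight* is a function $W$ from $\mathcal F_k$ to the non-negative rationals which is positive on singletons and has sum 1. Put
$$\|L\|_W=\sum_{E\in\mathcal F_k,\ E\subseteq L}W(E).$$

For $k=1$ this is the norm of [3]. For every $k$ it is continuous and strictly increasing under inclusion. A $k$-weight, extended by zero, is a $k'$-weight for each $k'>k$. We omit the subscript $W$, and call a language heavier or lighter according to its norm.

**Definition 3.2:** A sequence $H_n\to L$ converges *from underside* if $\|H_n\|\le\|L\|$ for all $n$. The weight $W$ is *adequate* for $\Lambda$ if no sequence of distinct members of $\Lambda$ converges from underside to a member of $\Lambda$.

The limit is required to be in the class, which is the only case used in the proof of [3, Theorem 5.1]. That theorem assumes the adequacy of an *effective* 1-weight: strings of equal length have equal weights, and each string outweighs all longer strings together.

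The first lemma lets us construct weights from real numbers.

**Lemma 3.1:** Let $a_1,a_2,\dots$ be positive reals with finite sum $\sigma$. There are positive rationals $b_i$ with sum 1 such that $3/4<\sigma b_i/a_i<5/4$ for all $i$.

**Proof:** We may assume $\sigma=1$. Put $t_0=0$, and choose a rational $t_i$ at distance less than $\min(a_i,a_{i+1})/8$ from $a_1+\dots+a_i$. Take $b_i=t_i-t_{i-1}$. ∎

In particular, a non-empty set which weighs at least twice as much as another set before this rounding is strictly heavier after it.

**Lemma 3.2:** The following are equivalent:

(i) $W$ is adequate for $\Lambda$.

(ii) For each $L\in\Lambda$ there is a finite set $Q$ such that every other member agreeing with $L$ on $Q$ is heavier than $L$.

(iii) For each $L\in\Lambda$ there is a finite $D\subseteq L$ such that every other member including $D$ is heavier than $L$.

**Proof:** The equivalence of (i) and (ii) follows from Definition 2.3. Taking $Q=D$ shows that (iii) implies (ii).

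Assume (ii), with $Q$ non-empty, and let $\delta=\min_{y\in Q}W(\{y\})$. Choose a finite $D$ with $L\cap Q\subseteq D\subseteq L$ and $\|L\|-\|D\|<\delta$. Let $H\neq L$ be a member including $D$. If $H$ agrees with $L$ on $Q$, it is heavier by (ii). Otherwise it contains a string of $Q-L$, and $\|H\|\ge\|D\|+\delta>\|L\|$. ∎

So adequacy means that, on every text, the presented language eventually becomes the unique lightest member containing the sample.

**Algorithm 3.1:** Let $\Lambda$ be acceptable and $W$ computable. At time $t$:

(i) List the indices $e\le t$ with $S_t\subseteq L_e$. For each of them compute a rational $q_e$ within $2^{-t}$ of $\|L_e\|$. This is possible because $W$ has sum 1.

(ii) Output the least listed $e$ such that $q_e\le q_f+2^{1-t}$ for all listed $f$. If the list is empty, output 1.

**Theorem 3.1:** If a computable $k$-weight is adequate for an acceptable class, then Algorithm 3.1 identifies the class.

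**Proof:** Let $e$ be the first index of the presented language. Once $t\ge e$ and the sample includes the set $D$ of Lemma 3.2, the index $e$ passes the test in (ii). Each smaller index which is still listed names a strictly heavier language, so it fails the test for all large $t$. ∎

The condition in the next theorem is Wharton's sufficient condition, as reported in [3].

**Theorem 3.2:** All 1-weights are adequate for $\Lambda$ if and only if, whenever members $H_n$ converge to a member $L$, almost all $H_n$ include $L$.

**Proof:** The condition suffices because proper supersets are heavier.

Suppose it fails, and let $z_1,z_2,\dots$ list $T^+$. There are members $L,H_n$ and strings $x_n\in L-H_n$ such that $H_n$ agrees with $L$ on $z_1,\dots,z_n$. Put $w(z_m)=2^{-m}$ for $z_m\in L$, and
$$w(z_m)=2^{-m-1}\min\{1,w(x_1),\dots,w(x_{m-1})\}\qquad\text{for } z_m\notin L.$$
Then $2w(H_n-L)\le w(x_n)\le w(L-H_n)$. Lemma 3.1 gives a 1-weight for which every $H_n$ is lighter than $L$. ∎

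## 4. THE CONVERGENCE FROM INSIDE IN THE CLOSURE OF A CLASS

**Definition 4.1:** $\Lambda$ satisfies the *closure condition* if no sequence of distinct languages of $\overline\Lambda$ converges from inside to a member of $\Lambda$.

**Lemma 4.1:** The following are equivalent:

(i) $\Lambda$ satisfies the closure condition.

(ii) Each $L\in\Lambda$ has a tell-tale relative to $\overline\Lambda$.

(iii) For each $L\in\Lambda$ there is a finite $D(L)\subseteq L$, and for each $x\in L$ a finite set $N(L,x)$ disjoint from $L$, such that every $H\in\Lambda$ with $D(L)\subseteq H$ and $x\notin H$ meets $N(L,x)$.

The condition is arithmetical for acceptable classes and decidable for automatic classes.

**Proof:** A tell-tale excludes a sequence as in Definition 4.1. If $L$ has none, choose $H_n\in\overline\Lambda$ properly included in $L$ and containing all strings of $L$ of length at most $n$. Then $H_n\to L$ from inside. So (i) and (ii) are equivalent.

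Let $D(L)$ be a tell-tale as in (ii), and suppose that no set $N(L,x)$ exists for some $x\in L$. Then there are $H_n\in\Lambda$ which include $D(L)$, omit $x$, and contain no string outside $L$ of length at most $n$. The limit $H$ of a subsequence satisfies $D(L)\subseteq H\subseteq L-\{x\}$, a contradiction. So (ii) implies (iii).

Assume (iii), and suppose $D(L)\subseteq H\subsetneq L$ with $H\in\overline\Lambda$. Take $x\in L-H$. A member of $\Lambda$ agreeing with $H$ on $D(L)\cup\{x\}\cup N(L,x)$ contradicts (iii). So (iii) implies (ii).

In (iii) we may enlarge $D(L)$ to all strings of $L$ up to some length, and $N(L,x)$ to all strings outside $L$ up to some length. The condition is then a first-order sentence about membership and comparison of lengths. With Fact 2.1 this gives the last assertion. ∎

**Theorem 4.1:** A class with an adequate $k$-weight, $1\le k\le\omega$, satisfies the closure condition.

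**Proof:** Let $L\in\Lambda$, and take $D$ from Lemma 3.2(iii). Suppose $D\subseteq H\subsetneq L$ with $H\in\overline\Lambda$. Then $\|H\|<\|L\|$. By continuity, a member of $\Lambda$ close enough to $H$ includes $D$ and is lighter than $L$, a contradiction. ∎

**Example 4.1:** Let $L$ be infinite with infinite complement. Take $L$ and all languages $(L-\{x\})\cup\{y\}$ with $x\in L$, $y\notin L$. No member includes another, so each has a tell-tale relative to the class. But the closure contains every $L-\{x\}$, so the closure condition fails.

**Example 4.2:** Fix $n\ge1$ and distinct strings $y_{j,t}$, where $0\le j\le n$ and $t\ge1$. Let $\Lambda_n$ consist of the languages
$$L_i=\{y_{j,t}\mid j\ne i,\ t\ge 1\},\qquad H_{i,t}=L_i\oplus\{y_{0,t},\dots,y_{n,t}\}\qquad(0\le i\le n,\ t\ge1).$$
This class is closed, and its limit languages are $L_0,\dots,L_n$. It satisfies the closure condition, since $H_{i,t}\not\subseteq L_i$.

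It has no adequate $n$-weight, by a cancellation argument of the kind used in [13]. Fix $t$ and $E\in\mathcal F_n$. If $E$ contains no $y_{j,t}$, then $E\subseteq H_{i,t}$ exactly when $E\subseteq L_i$. If $E$ contains $y_{j,t}$, then $E\subseteq H_{i,t}$ is possible only for $i=j$. When that inclusion holds, some first subscript does not occur in $E$, and so $E$ lies in at least one $L_i$. Summing over $E$ gives
$$\sum_{i=0}^n\|H_{i,t}\|\le\sum_{i=0}^n\|L_i\|.$$
Hence for some $i$ we have $\|H_{i,t}\|\le\|L_i\|$ for infinitely many $t$.

The next definition isolates the feature of $L_0,\dots,L_n$ responsible for this failure.

**Definition 4.2:** A non-empty finite family $\Delta$ of languages is *$k$-blocked* if for each $L\in\Delta$ there are infinitely many $y\notin L$ with the following property:

(1) For every $X\subseteq L$ with $|X|<k$, some member of $\Delta$ includes $X\cup\{y\}$.

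The *type* of a string is the set of members of $\Delta$ containing it. There are finitely many types, and property (1) depends only on $L$ and the type of $y$.

**Lemma 4.2:** (i) A $k$-blocked family has more than $k$ members. In particular, no family is $\omega$-blocked.

(ii) A set $\Phi$ of languages includes no 1-blocked family if and only if, for all $L,L'\in\Phi$, one of $L-L'$ and $L'-L$ is finite.

**Proof:** (i) Suppose $|\Delta|\le k$, and let $L\in\Delta$ be maximal under inclusion. Form $X$ by choosing one string of $L-L'$ for each other member $L'$. Then $|X|<k$, and (1) fails for every $y\notin L$.

(ii) A family $\Delta$ is 1-blocked exactly when $(\bigcup\Delta)-L$ is infinite for each $L\in\Delta$. Two languages with both differences infinite form such a family. If $\Phi$ has no such pair, every non-empty finite subfamily has a member which includes all the others up to finitely many strings. ∎

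## 5. THE EXISTENCE OF ADEQUATE WEIGHTS

Theorem 4.1 gives a necessary condition for adequate weights. We now show that blocked families determine exactly where it is sufficient.

The first construction orders $\mathcal F_k$ so that a language close to a member $L$ gains a set before it loses one. Its first step removes languages one at a time, as in recursive teaching [14].

**Construction 5.1:** Let $\Lambda$ satisfy the closure condition, with $D(L)$ and $N(L,x)$ as in Lemma 4.1. Suppose that $\Lambda$ has limit languages and that they include no $k$-blocked family. Enumerate them, and let $\Delta_s$ consist of the first $s$, or of all of them if there are fewer.

(i) *Order each $\Delta_s$.* No subfamily of $\Delta_s$ is blocked. We can therefore list it as $L^1,\dots,L^r$ so that, for each $p$, all but finitely many $y\notin L^p$ admit a set $X\subseteq L^p$, $|X|<k$, such that none of $L^p,\dots,L^r$ includes $X\cup\{y\}$.

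Choose $X$ to depend only on $p$ and the type of $y$ in $\Delta_s$, and put $G_s(L^p,y)=X\cup\{y\}$. Let $Z_s$ be the finite set of strings which belong to a chosen $X$ or are exceptional for some $p$.

Say that $E\in\mathcal F_k$ *waits at stage $s$* for $G_s(L^p,y)$ if
$$E\subseteq L^p\quad\text{and}\quad y\in N(L^p,x)-Z_s\ \text{ for some }x\in E.$$
The *rank* of $E$ at stage $s$ is the greatest $p$ with $E\subseteq L^p$, or 0 if there is none. The set $G_s(L^p,y)$ has rank less than $p$. Thus each $E$ waits for finitely many sets, all of smaller rank.

(ii) *List $\mathcal F_k$.* At stage 0, list the singletons of the strings of $Z_1$.

At stage $s\ge1$, take the singletons of the strings of $Z_{s+1}$ and the $s$-th set in a fixed enumeration of $\mathcal F_k$. Close this collection under waiting at stage $s$. The result is finite, since ranks decrease. Append those of its sets which are not yet listed, in order of non-decreasing rank.

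We obtain an enumeration $E_1,E_2,\dots$ of $\mathcal F_k$ without repetitions, with the following property:

(2) A set appended at stage $s\ge1$ is preceded by the singletons of all strings of $Z_s$, and by all sets for which it waits at stage $s$.

**Theorem 5.1:** Let $1\le k\le\omega$, and suppose that the limit languages of $\Lambda$ include no $k$-blocked family. Then $\Lambda$ has an adequate $k$-weight if and only if it satisfies the closure condition. In that case one can take $W(E_n)=2\cdot3^{-n}$ for a suitable enumeration of $\mathcal F_k$.

**Proof:** Necessity: see Theorem 4.1.

Sufficiency: Condition (ii) of Lemma 3.2 holds trivially at members which are not limit languages. So we may assume that there are limit languages, and use Construction 5.1.

Let $L$ be the $j$-th limit language. Let $Q$ be the union of $D(L)$ and the sets listed before stage $j$. Take $H\in\Lambda$, $H\ne L$, agreeing with $L$ on $Q$. Let $E_n$ be the first set included in exactly one of $H$ and $L$. It exists because all singletons are listed. It was appended at a stage $s\ge j$, so $L\in\Delta_s$. By (2) and the minimality of $n$, the languages $H$ and $L$ agree on $Z_s$.

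Suppose that $E_n\subseteq L$, and take $x\in E_n-H$. Since $D(L)\subseteq H$, there is a string $y\in H\cap N(L,x)$. This string is not in $L$, so it is not in $Z_s$. Hence $E_n$ waits at stage $s$ for $G_s(L,y)=X\cup\{y\}$.

Now $X\subseteq L\cap Z_s\subseteq H$. So $G_s(L,y)$ is included in $H$ and not in $L$. By (2) it precedes $E_n$, a contradiction.

Therefore $E_n\subseteq H$, and
$$\|H\|-\|L\|\ge2\cdot3^{-n}-\sum_{m>n}2\cdot3^{-m}=3^{-n}>0.$$
By Lemma 3.2, $W$ is adequate. ∎

**Corollary 5.1:** For every class $\Lambda$ the following are equivalent:

(i) $\Lambda$ satisfies the closure condition.

(ii) $\Lambda$ has an adequate $\omega$-weight.

(iii) For some enumeration $E_1,E_2,\dots$ of $\mathcal F_\omega$ without repetitions, an effective weight is adequate for the class of one-letter languages $\{a^n\mid E_n\subseteq L\}$, $L\in\Lambda$.

If $\Lambda$ has at most $k$ limit languages, these conditions are also equivalent to the existence of an adequate $k$-weight.

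**Proof:** The coding in (iii) is injective, and it preserves and reflects convergence. It turns the norm of a weight $W$ positive on all of $\mathcal F_\omega$ into the norm of the 1-weight $a^n\mapsto W(E_n)$. The weight $a^n\mapsto2\cdot3^{-n}$ is effective. Now apply Theorem 5.1 and Lemma 4.2(i). ∎

So, up to this coding, the hypothesis of [3, Theorem 5.1] on convergence is exactly the closure condition.

The hierarchy in $k$ is strict. The class $\Lambda_n$ of Example 4.2 has an adequate $(n+1)$-weight and no adequate $n$-weight. If the $\Lambda_n$ are built on disjoint sets of strings, their union satisfies Lemma 4.1(iii), with all $D(L)$ chosen non-empty. The union therefore has an adequate $\omega$-weight, and no adequate $k$-weight for finite $k$.

We turn to blocked families. We pass from a tree to a graph, from the graph to linear inequalities, and from the inequalities to languages. The first step is a variant of the known $\Sigma^1_1$-hardness of the infinite path problem for automatic graphs [12].

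**Lemma 5.1:** From a decision procedure for a tree $\Theta$ one can compute an automatic relation $\to$ on $\{0,1\}^+$ and an infinite regular set of *roots* such that:

(i) $v\to z$ implies $l(v)<l(z)$.

(ii) If $\Theta$ has an infinite branch, every root begins an infinite path. Otherwise no root does.

**Proof:** Code $\sigma=(n_1,\dots,n_j)$ as $0^{n_1}1\cdots0^{n_j}1$. Take a deterministic one-tape machine which decides whether $\sigma\in\Theta$, restoring its input and head position before it halts. Join each configuration to its successor. Also join the accepting configuration for $\sigma$ to the initial configuration for each one-term extension of $\sigma$.

Write configurations in binary by a block code. The resulting graph is automatic. It has an infinite path from the initial configuration $c_0$ for the empty sequence exactly when $\Theta$ has an infinite branch.

Put $c10^n\to c'10^{n'}$ when $c$ is joined to $c'$ and the second string is longer than the first. Let the roots be the strings $c_010^n$. Paths project to paths of configurations. Conversely, every path from $c_0$ lifts to a path from any root. ∎

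**Definition 5.1:** Fix this graph and an integer $K\ge1$, and put $M=16K^2$. Let $P$ consist of two unknowns $m_v,s_v$ for each vertex $v$. The *rules attached to $v$* are the following quadruples $(a,A,b,B)$:

| | $a$ | $A$ | $b$ | $B$ |
|---|---|---|---|---|
| R1 | $1$ | $\{m_v\}$ | $4$ | $\{s_v\}\cup\{m_z : v\to z\}$ |
| R2 | $M$ | $\{s_z : v\to z\}$ | $1$ | $\{s_v\}$ |
| R3, for roots only | $M$ | $\{s_v\}$ | $1$ | $\{m_v\}$ |

Each rule stands for a comparison of $a\,u(A)$ with $b\,u(B)$. Rule R1 asks a vertex to pass on part of its mass $m_v$, apart from an allowance $s_v$. The other rules make the allowances too small to absorb the mass of a root.

**Lemma 5.2:** (i) If $\Theta$ has an infinite branch, there is a positive summable function $u$ on $P$ with $2a\,u(A)\le b\,u(B)$ for every rule.

(ii) Otherwise no positive summable $u$ satisfies $a\,u(A)\le Kb\,u(B)$ for all but finitely many rules.

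**Proof:** (i) Put $\varepsilon=1/(8M)$ and $u(s_v)=\varepsilon^{l(v)^2}$. Since $h^2\ge n^2+h$ for integers $h>n\ge0$,
$$\sum_{l(z)>n}u(s_z)\le\varepsilon^{n^2}\sum_{h\ge1}(2\varepsilon)^h\le\frac{\varepsilon^{n^2}}{2M}.$$
This proves the inequality for R2 and the summability of the $u(s_v)$.

For each root $\rho$ choose an infinite path $\rho=\rho_0\to\rho_1\to\cdots$, and put
$$u(m_v)=u(s_v)+\sum_{(\rho,t):\ \rho_t=v}2M\,2^{-t}u(s_\rho).$$
These numbers have a finite total. The term with $t=0$ gives the inequality for R3. Each term $(\rho,t)$ is twice the term $(\rho,t+1)$, which occurs at a successor of $v$. Hence
$$u(m_v)\le u(s_v)+2\sum_{v\to z}u(m_z),$$
which gives the inequality for R1.

(ii) Suppose that $u$ exists. Choose a root $\rho$ so long that the inequalities hold for all rules attached to vertices of length at least $l(\rho)$. There is no infinite path among the vertices reachable from $\rho$. We prove $u(m_v)\le8Ku(s_v)$ for these vertices by well-founded induction. If it holds at all successors of $v$, then R1 and R2 give
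$$u(m_v)\le4K\Big(u(s_v)+8K\sum_{v\to z}u(s_z)\Big)\le4K\Big(1+\frac{8K^2}{M}\Big)u(s_v)=6Ku(s_v).$$
This completes the induction. Now R3 gives $16K^2u(s_\rho)\le Ku(m_\rho)\le8K^2u(s_\rho)$, contradicting positivity. ∎

**Theorem 5.2:** Let $k$ be finite and let $\Delta$ be a $k$-blocked family. For every recursive tree $\Theta$ there is a class $\Lambda(\Theta)$ such that:

(i) $\Lambda(\Theta)$ is closed and satisfies the closure condition, and its limit languages lie in $\Delta$.

(ii) If $\Theta$ has an infinite branch, $\Lambda(\Theta)$ has an adequate 1-weight.

(iii) If $\Theta$ has no infinite branch, $\Lambda(\Theta)$ has no adequate $k$-weight.

If the members of $\Delta$ are recursive, then $\Lambda(\Theta)$ is acceptable, uniformly in $\Theta$. In that case the existence of an adequate $k$-weight is $\Sigma^1_1$-complete among the acceptable classes satisfying (i).

**Proof:** Let $\Delta=\{L_1,\dots,L_r\}$, and use Definition 5.1 with $K=kr$. For each $i$, choose a type shared by infinitely many strings $y\notin L_i$ having property (1) for $L_i$. Let $Y_i$ be the set of all strings of that type. Each $Y_j$ is either included in $L_i$ or disjoint from it. Choose an injection
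$$\gamma:[r]\times P\times[M]\to T^+\qquad\text{with }\gamma(i,p,t)\in Y_i.$$

A *choice* consists of a rule $(a,A,b,B)$, indices $i,j$ with $Y_j\subseteq L_i$, and sets $\alpha,\beta\subseteq[M]$ with $|\alpha|=a$ and $|\beta|=b$. It determines
$$A'=\gamma(\{j\}\times A\times\alpha),\qquad B'=\gamma(\{i\}\times B\times\beta),\qquad H=(L_i-A')\cup B'.$$
Here $A'\subseteq L_i$, while $B'$ is non-empty and disjoint from $L_i$. We call $L_i$ the *base* of the choice. Let $\Lambda(\Theta)$ consist of $\Delta$ and all these languages $H$.

*Proof of (i).* Each vertex $v$ gives finitely many choices, and they involve only unknowns of vertices of length at least $l(v)$. Since $\gamma$ is injective, we have:

(3) For every finite $Q$, all but finitely many choices give a language agreeing with its base on $Q$.

So a convergent sequence of distinct members has some $L_i$ as its limit, and almost all its terms have base $L_i$. These terms are not included in $L_i$. This proves (i).

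*Proof of (ii).* Take $u$ from Lemma 5.2(i). Give the string $\gamma(i,p,t)$ the weight $u(p)$, and give the remaining strings any positive summable weights. For each choice, $A'$ weighs $a\,u(A)$ and $B'$ weighs $b\,u(B)\ge2a\,u(A)$. After the rounding of Lemma 3.1, every $H$ is strictly heavier than its base. By the description of convergent sequences above, this 1-weight is adequate.

*Proof of (iii).* Suppose that $W$ is an adequate $k$-weight. We shall obtain a function $u$ contradicting Lemma 5.2(ii).

Let $g_i(x)$ be the total weight of the sets $E$ with $x\in E\subseteq L_i$. Let $g(x)$ be the total weight of the sets which contain $x$ and are included in at least one member of $\Delta$. Then $\sum_xg(x)\le k$. For $x\in Y_j$ we have
$$0<g(x)\le\sum_{i:\ Y_j\subseteq L_i}g_i(x).\tag{4}$$
Positivity holds because, by (1) with $X=\emptyset$, the singleton $\{x\}$ is counted in $g(x)$.

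Fix a choice. The sets lost in passing from $L_i$ to $H$ are the subsets of $L_i$ which meet $A'$. Each is counted at most $k$ times in $g_i(A')$. So the weight lost is at least $g_i(A')/k$.

A set $E$ which is gained lies in $L_i\cup B'$ and contains some $y\in B'$. Then $|E\cap L_i|<k$, so by (1) some member of $\Delta$ includes $(E\cap L_i)\cup\{y\}$. All strings of $B'$ have the same type, so that member includes $E$. Hence $E$ is counted in $g(y)$, and the weight gained is at most $g(B')$.

By (3) and Lemma 3.2, all but finitely many choices satisfy $\|H\|>\|L_i\|$. So for all but finitely many rules, every choice belonging to the rule satisfies
$$g_i(A')\le k\,g(B').$$
Fix such a rule and a pair $i,j$ with $Y_j\subseteq L_i$, and average over $\alpha$ and $\beta$. A given element of $[M]$ lies in a fraction $a/M$ of the sets $\alpha$ and a fraction $b/M$ of the sets $\beta$. Therefore
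$$a\,g_i\big(\gamma(\{j\}\times A\times[M])\big)\le kb\,g\big(\gamma(\{i\}\times B\times[M])\big).$$

Put $u(p)=g\big(\gamma([r]\times\{p\}\times[M])\big)$. This function is positive and summable. Sum the last inequality over all pairs $i,j$ with $Y_j\subseteq L_i$. By (4) the left side is at least $a\,u(A)$. Each $i$ occurs in at most $r$ pairs, so the right side is at most $krb\,u(B)=Kb\,u(B)$. This contradicts Lemma 5.2(ii).

*Effectiveness.* If the $L_i$ are recursive, so are the $Y_i$. Run through the triples $(i,p,t)$ effectively. Assign to each the first string of $Y_i$ which comes after all strings already used, in the order by length and then lexicographically. Then $\gamma$ is computable with recursive range. The choices can be listed effectively, and membership in their languages is uniformly decidable.

By Lemma 3.2(ii), being an adequate $k$-weight is an arithmetical property of $W$ and the class. The existence of such a weight is therefore $\Sigma^1_1$. Hardness follows from (ii), (iii) and Fact 2.3. ∎

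Theorems 5.1 and 5.2 prove statements (A) and (B) of the introduction. The same boundary appears among classes given by finite automata.

**Theorem 5.3:** Let $k$ and $r$ be positive integers.

(i) Among automatic classes with at most $r$ limit languages, the existence of an adequate $k$-weight is decidable if $r\le k$. It is $\Sigma^1_1$-complete if $r>k$, even for identifiable classes over $\{0,1\}$.

(ii) The existence of an adequate $\omega$-weight is decidable for all automatic classes.

(iii) There is an identifiable automatic class which has an adequate 1-weight and a computable adequate $(k+1)$-weight, but no hyperarithmetical adequate $k$-weight.

**Proof:** The decidability statements follow from Corollary 5.1 and Lemma 4.1.

For hardness, let $Y_i=0^i1\{0,1\}^*$ and $L_i=\bigcup_{j\ne i}Y_j$, where $i,j\in[k+1]$. Any set of at most $k$ strings from $\bigcup_jY_j$ misses some $Y_i$, and so lies in $L_i$. Hence $\Delta=\{L_1,\dots,L_{k+1}\}$ is $k$-blocked.

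In the proof of Theorem 5.2, write the unknowns $m_v,s_v$ as the strings $0v,1v$, and take $\gamma(i,p,t)=0^i10^t1p$. Index a choice by a tag of fixed length, recording the kind of rule and $i,j,\alpha,\beta$, followed by the vertex $v$. Reserve further tags for the members of $\Delta$.

The index set is regular. Membership is first-order definable from the relation $\to$, regular sets, and finitely many maps which attach a fixed prefix. By Fact 2.1, $\Lambda(\Theta)$ is automatic, uniformly in $\Theta$. Its members are non-empty, so it is identifiable by Lemma 4.1 and Fact 2.2. Theorem 5.2 now completes the proof of (i).

For (iii), take the trees $\Theta_n$ of Fact 2.3. Suppose that $\Lambda(\Theta_n)$ had a hyperarithmetical adequate $k$-weight whenever $\Theta_n$ has an infinite branch. By Theorem 5.2(iii) these two properties of $n$ would be equivalent, and a $\Sigma^1_1$-complete set would be $\Pi^1_1$. So some $\Lambda(\Theta_n)$ has an adequate 1-weight and no hyperarithmetical adequate $k$-weight.

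This class has at most $k+1$ limit languages, so Construction 5.1 applies to $\mathcal F_{k+1}$. There are only finitely many different families $\Delta_s$, so step (i) needs only a finite table of data. Once the $D(L)$ are fixed, the sets $N(L,x)$ can be found by search, using Fact 2.1. The enumeration, and with it the weight of Theorem 5.1, is therefore computable. ∎

## 6. CONCLUSION

Letting the weights vary separates three properties of a countable class. All weights on strings are adequate exactly under Wharton's condition. Some weight on finite sets of strings is adequate exactly when every member has a tell-tale relative to the closure. Between these lies the existence of an adequate weight on sets of at most $k$ strings, which gives a strict hierarchy in $k$.

At each finite level, the closure condition is the whole answer when the limit languages include no $k$-blocked family. Allowing any one blocked family of recursive languages makes the problem $\Sigma^1_1$-complete. For the weighted metrics of [3], this already happens among identifiable automatic classes with two limit languages.

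## REFERENCES

[1] Gold, E.M., Language identification in the limit. Information and Control 10 (1967), pp. 447-474.

[2] Wharton, R.M., Grammatical inference and approximation. Technical Report No. 51, Department of Computer Science, University of Toronto, 1973.

[3] Le Thanh Hai and Nguyen Quang Minh, The classes of languages can be identified in the limit from text presentations. MTA SZTAKI Közlemények 37 (1987), pp. 97-116.

[4] Angluin, D., Inductive inference of formal languages from positive data. Information and Control 45 (1980), pp. 117-135.

[5] de Brecht, M. and Yamamoto, A., Topological properties of concept spaces (full version). Information and Computation 208 (2010), pp. 327-340.

[6] Jain, S., Luo, Q. and Stephan, F., Learnability of automatic classes. Journal of Computer and System Sciences 78 (2012), pp. 1910-1927.

[7] Beros, A.A., Learning theory in the arithmetic hierarchy. Journal of Symbolic Logic 79 (2014), pp. 908-927.

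[8] Gao, Z., Ries, C., Simon, H.U. and Zilles, S., Preference-based teaching. Journal of Machine Learning Research 18 (2017); arXiv:1702.02047.

[9] Tenenbaum, J.B. and Griffiths, T.L., Generalization, similarity, and Bayesian inference. Behavioral and Brain Sciences 24 (2001), pp. 629-640.

[10] Khoussainov, B. and Nerode, A., Automatic presentations of structures. Logic and Computational Complexity, Lecture Notes in Computer Science 960, Springer, 1995, pp. 367-392.

[11] Sacks, G.E., Higher Recursion Theory. Springer, Berlin, 1990.

[12] Kuske, D. and Lohrey, M., Some natural decision problems in automatic graphs. Journal of Symbolic Logic 75 (2010), pp. 678-710.

[13] Kraft, C.H., Pratt, J.W. and Seidenberg, A., Intuitive probability on finite sets. Annals of Mathematical Statistics 30 (1959), pp. 408-419.

[14] Zilles, S., Lange, S., Holte, R. and Zinkevich, M., Models of cooperative teaching and learning. Journal of Machine Learning Research 12 (2011), pp. 349-384.

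## Summary

We ask when weights on strings, or on sets of at most $k$ strings, can be chosen so that the lightest member of a countable class containing the sample is eventually correct on every text. Tell-tales relative to the closure of the class are necessary. They suffice for weights on arbitrary finite sets, and for each finite $k$ we determine the sets of limit languages for which they always suffice. For every other set of recursive languages the existence of such weights is $\Sigma^1_1$-complete. For automatic classes with at most $r$ limit languages the problem is decidable when $r\le k$ and $\Sigma^1_1$-complete when $r>k$.
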